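# SHRINKING WEIGHTED ELLIPSOIDS VIA REDUNDANT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full-dimensional polytope in $R^n$ given by $m$ two-sided inequalities lies in every ellipsoid formed by combining these inequalities with nonnegative weights. Liao and Todd choose the weights to minimize the volume. Redundant constraints can only make this optimal ellipsoid smaller, and we ask by how much. We assume that every given bound is attained on the polytope, and measure an ellipsoid by the $n$th root of its volume. The factor gained is then at most $\sqrt{m/n}$. With $\mu=\min\{m/n,\,n/\ln n\}$, its largest possible value is asymptotic to $(\mu n^{-\mu/n})^{1/2}$ as $\mu\to\infty$. For unrestricted $m$ this is $\sqrt{n/(e\ln n)}$. We identify a best description of the polytope, and show that the size of its ellipsoid is NP-hard to approximate within any constant factor.

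**Key words.** weighted center, the ellipsoid method, redundant constraints, John's theorem, hardness of approximation

**AMS subject classifications.** 90C, 52A, 68Q

## 1. Introduction and a history of redundant constraints

We consider a system of two-sided inequalities, or *slabs*,

$$(\mathcal S)\qquad l_i\le a_i^Tx\le u_i,\qquad i=1,\dots,m,$$

where the $a_i$ are nonzero vectors in $R^n$ and $n\ge2$. Throughout, the solution set $P$ is bounded and has nonempty interior. With a slab $l\le a^Tx\le u$ we associate the quadratic $q(x):=(u-a^Tx)(a^Tx-l)$. If $d\ge0$ and $\sum d_ia_ia_i^T$ is nonsingular, then

$$E(d):=\Big\{x:\sum_i d_iq_i(x)\ge0\Big\}$$

is an ellipsoid containing $P$. Model I of Liao and Todd [13] finds the smallest of these *weighted ellipsoids* and uses its center as a center of $P$.

The *radius* $\operatorname{rad}E$ of an ellipsoid is the radius of a ball of equal volume. Let $\rho(\mathcal S)$ be the radius of the Model I ellipsoid. Let $\rho^*(P)$ be the infimum of $\rho$ over all systems with solution set $P$. Everything that can be achieved by adding redundant slabs is measured by the *gain*

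$$\gamma(\mathcal S):=\rho(\mathcal S)/\rho^*(P)\ge1,$$

which is invariant under affine changes of variables.

Loose bounds can make the gain arbitrarily large. We therefore study *tight* systems, in which every $l_i$ and $u_i$ is attained on $P$. Any system can be made tight by solving $2m$ linear programs. Our question is how much is left to gain after this has been done. For $m\ge n$, let $\Gamma(n,m)$ be the supremum of $\gamma$ over tight systems of at most $m$ slabs in $R^n$.

In §2 we show that $\rho^*(P)$ is attained by a unique ellipsoid. In §3 we prove that $\Gamma(n,m)\le\sqrt{m/n}$ and that

$$\Gamma(n,m)^2\sim\mu\,n^{-\mu/n}\qquad\text{as}\qquad \mu:=\min\Big\{\frac mn,\frac n{\ln n}\Big\}\to\infty .$$

In §4 we show that it is NP-hard to distinguish a gain close to 1 from an arbitrarily large constant gain. Section 5 contains a summary.

The effect of redundancy on the analytic center of Sonnevend [17] is well known. Renegar [16] exploits it by repeating the objective constraint. Deza, Nematollahi, Peyghami, and Terlaky [4] use it to lead the central path past all vertices of a Klee–Minty cube. Model I behaves differently, since it ignores repetitions and can give weight zero to any unhelpful slab.

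The representation $E(d)$ is due to Burrell and Todd [3], who improve the bounds on the given constraints as their algorithm proceeds. Lamperski, Freund, and Todd [12] and Todd [19] develop this technique further. A tight system is the most that such updates can produce. New constraint directions appear in the surrogate cuts of Goldfarb and Todd [7], but we know of no earlier estimate of their effect on the optimal weighted ellipsoid.

The closest recent work is that of Mittal and Hanasusanto [14], who compare several tractable outer ellipsoids for a polytope. They show, for example, that a redundant ellipsoid centered in $P$ cannot be improved by combining it linearly with the one-sided constraints. The gain from redundant slabs is a different quantity. On the complexity side, Gritzmann and Klee [8] show that finding a single narrowest slab containing a polytope is NP-hard.

## 2. The best description and the associated center

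Let $A$ have columns $a_i$, and let $D:=\operatorname{diag}(d)$. Completing the square defines $x_c(d)$ and $f(d)$ by

$$\sum_i d_iq_i(x)=f(d)-(x-x_c(d))^TADA^T(x-x_c(d)).$$

Thus $(\operatorname{rad}E(d))^2=f(d)\det(ADA^T)^{-1/n}$. We use the following facts from [13, Theorems 2.7 and 2.14, Corollary 2.9, Lemma 2.10, and equation (9)]. The smallest weighted ellipsoid exists and is unique, and it has weights $d^*$ with

$$q_i(x_c(d^*))\ge\frac{f(d^*)}n\,a_i^T(AD^*A^T)^{-1}a_i\qquad\text{for all }i.\tag{1}$$

**2.1. A dual of Model I.** Let $c\in R^n$ and let $X$ be positive semidefinite. We call $(c,X)$ *admissible* for a slab if

$$a^TXa\le q(c).$$

The pair is admissible for a system if it is admissible for each of its slabs, which forces $c\in P$. It is *universal* if it is admissible for every slab containing $P$. The next result is the usual determinant duality (see [18]) in the present setting.

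PROPOSITION 2.1. *We have $\rho(\mathcal S)^2=\max n(\det X)^{1/n}$, taken over the pairs admissible for $\mathcal S$. For one maximizing pair, the Model I ellipsoid is $\{x:(x-c)^TX^{-1}(x-c)\le n\}$. Every universal pair satisfies $\rho^*(P)^2\ge n(\det X)^{1/n}$.*

*Proof.* For an admissible pair and any weights, the arithmetic–geometric mean inequality gives

$$f(d)\ge\sum_i d_iq_i(c)\ge\operatorname{tr}(ADA^TX)\ge n\big(\det(ADA^T)\det X\big)^{1/n}.$$

By (1), the pair $c=x_c(d^*)$, $X=\frac{f(d^*)}n(AD^*A^T)^{-1}$ is admissible, and it gives equality for $d=d^*$. Finally, a universal pair is admissible for every system describing $P$. □

LEMMA 2.2. *The universal pairs form a convex set. This set contains $(c,X)$ if either*

(i) *the ellipsoid $\{c+X^{1/2}z:\|z\|\le1\}$ lies in $P$, or*

(ii) *$c$ and $X$ are the mean and covariance matrix of a probability distribution on $P$.*

*Proof.* Convexity holds because each $q$ is concave. In case (i), both factors of $q(c)$ are at least $(a^TXa)^{1/2}$. In case (ii), the expectation of $q$ is nonnegative and equals $q(c)-a^TXa$. □

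Part (ii) is the inequality of Bhatia and Davis [2]. The same averaging is used in rounding arguments, most recently by Xiong and Freund [20].

**2.2. The limiting ellipsoid.** Let $\mathcal S^*$ consist of the tight slabs for $P$ whose normals are the facet normals of the difference body $P-P$.

THEOREM 2.3. *The system $\mathcal S^*$ describes $P$, and $\rho(\mathcal S^*)=\rho^*(P)$. All systems attaining $\rho^*(P)$ have the same Model I ellipsoid $E^*(P)$. In every direction, the width of $E^*(P)$ is at most $\sqrt n$ times that of $P$.*

*Proof.* Let $(c,X)$ be admissible for the slabs of $\mathcal S^*$. Given $a\ne0$, let $p$ maximize and $p'$ minimize $a^Tx$ over $P$. Then $p-p'$ maximizes $a^Tx$ over $P-P$. Hence $a=\sum\lambda_ia_i$, where $\lambda_i\ge0$ and the $a_i$ are outer normals of facets of $P-P$ through $p-p'$.

Each such $a_i^Tx$ is also maximized over $P$ at $p$ and minimized at $p'$. So $q_i(c)=s_it_i$, where $s_i:=a_i^T(p-c)\ge0$ and $t_i:=a_i^T(c-p')\ge0$. In particular $a^Tc\le a^Tp$ for every $a$, so $c\in P$. Taking $X=0$ shows that $\mathcal S^*$ describes $P$. For general $X$,

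$$\|X^{1/2}a\|\le\sum_i\lambda_i\sqrt{s_it_i}\le\Big(\sum_i\lambda_is_i\Big)^{1/2}\Big(\sum_i\lambda_it_i\Big)^{1/2}=\big(a^T(p-c)\cdot a^T(c-p')\big)^{1/2}.$$

Thus the pair is admissible for the tight slab with normal $a$, and hence for any wider one. It is therefore universal, and Proposition 2.1 gives $\rho(\mathcal S^*)=\rho^*(P)$.

If two systems attain $\rho^*(P)$, both of their ellipsoids are optimal for the union of the systems, so they coincide. For the pair defining $E^*(P)$, the last display gives $2(n\,a^TXa)^{1/2}\le\sqrt n\,a^T(p-p')$, which is the statement about widths. □

The center of $E^*(P)$ is thus a weighted center that depends only on the set $P$. If $n=2$ or $P$ is centrally symmetric, then $P$ and $P-P$ have the same facet normals up to sign, so every tight system has gain 1.

## 3. Bounds on the gain

By Proposition 2.1, we can bound the gain by constructing universal pairs with large determinant. We use three constructions and then combine them.

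**3.1. A bound via the analytic center.** For $c\in\operatorname{int}P$, define

$$H(c):=\sum_{i=1}^m\frac{a_ia_i^T}{q_i(c)}.$$

LEMMA 3.1. *If $\mathcal S$ is tight, then $(c,H(c)^{-1})$ is universal for every $c\in\operatorname{int}P$.*

*Proof.* Scale the slabs so that $u_i-l_i=1$. This does not change $H:=H(c)$. Let $g_1,\dots,g_{2m}$ be the slack functions $u_i-a_i^Tx$ and $a_i^Tx-l_i$, with gradients $b_1,\dots,b_{2m}$. By tightness, each $g_j$ takes the value 1 somewhere on $P$. Since $1/(st)=1/s+1/t$ when $s+t=1$,

$$H=\sum_j b_jb_j^T/g_j(c).$$

Take any slab containing $P$, also scaled so that $u-l=1$. By Farkas's lemma,

$$a^Tx-l=\sum_j\lambda_jg_j(x),\qquad u-a^Tx=\sum_j\lambda_j'g_j(x),\qquad\lambda,\lambda'\ge0.$$

No constant terms are needed, because two opposite slacks sum to 1. Evaluating at a point of $P$ where $g_j=1$ shows that $\lambda_j,\lambda'_j\le1$.

Put $s:=a^Tc-l$, $t:=u-a^Tc$, and $\nu_j:=t\lambda_j-s\lambda_j'$. Then $a=\sum\nu_jb_j$ and $\nu_j^2\le t^2\lambda_j+s^2\lambda'_j$. Hence, for every $z$,

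$$(a^Tz)^2\le\Big(\sum_j\nu_j^2g_j(c)\Big)z^THz\le(t^2s+s^2t)\,z^THz=q(c)\,z^THz.$$

Taking $z=H^{-1}a$ gives $a^TH^{-1}a\le q(c)$. □

THEOREM 3.2. *Let $\mathcal S$ be tight, let $c$ maximize $\prod q_i$ over $P$, and put $d_i:=1/q_i(c)$. Then*

$$\operatorname{rad}E(d)\le\sqrt{m/n}\;\rho^*(P),$$

*and in every direction the width of $E(d)$ is at most $\sqrt m$ times that of $P$. In particular, $\Gamma(n,m)\le\sqrt{m/n}$.*

*Proof.* At $c$, the function $\sum d_iq_i$ has gradient zero and value $m$. Thus $E(d)=\{x:(x-c)^TH(x-c)\le m\}$ with $H=H(c)$, and its squared radius is $m(\det H)^{-1/n}$. Lemma 3.1 and Proposition 2.1 give $\rho^*(P)^2\ge n(\det H)^{-1/n}$. For any slab containing $P$, the lemma also gives

$$2(m\,a^TH^{-1}a)^{1/2}\le2(m\,q(c))^{1/2}\le\sqrt m\,(u-l).\qquad□$$

Up to scale, these weights arise from the multiplicative barrier mentioned in [13, §3]. The classical rounding factor at the analytic center is of order $m$ [17], and is $\sqrt m$ when the slabs have a common center. For widths, tightness can replace that symmetry.

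**3.2. A bound via the inscribed ellipsoid.** Let $\mathcal S$ be tight, and choose coordinates so that the largest ellipsoid in $P$ is the unit ball. By John's theorem [11, 1], there are unit vectors $v_j$ on the boundary of $P$ and numbers $\pi_j>0$ with

$$\sum\pi_j=1,\qquad\sum\pi_jv_j=0,\qquad\sum\pi_jv_jv_j^T=I/n.\tag{2}$$

Some inequality of $\mathcal S$ is active at $v_j$, and its hyperplane supports the ball there. After scaling, its slab is therefore $1-w_j\le v_j^Tx\le1$ for some $w_j\ge 2$. By tightness there is $p_j\in P$ with $v_j^Tp_j=1-w_j$. Let

$$W:=\sum\pi_jw_j,\qquad\bar p:=\sum\pi_jp_j,\qquad C:=\sum\pi_j(p_j-\bar p)(p_j-\bar p)^T.$$

The next lemma says that the Model I ellipsoid can be large only if $W$ is large, and that $P$ is then long in about $W$ independent directions.

LEMMA 3.3.

(i) *Every pair $(c,X)$ admissible for $\mathcal S$ has $\operatorname{tr}X^{1/2}\le n\sqrt W$.*

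(ii) *We have $W\le n+1$. For each integer $k$ with $1\le k<W$, the product of the $k$ largest eigenvalues of $C$ is at least $((W-k)^2/n)^k$.*

*Proof.* Admissibility gives $(v_j^TX^{1/2}v_j)^2\le v_j^TXv_j\le(1-v_j^Tc)w_j$. By (2) and the Cauchy–Schwarz inequality,

$$\frac1n\operatorname{tr}X^{1/2}\le\sum\pi_j\sqrt{(1-v_j^Tc)w_j}\le\sqrt W .$$

For (ii), consider the affine map

$$x\mapsto\sum\pi_j(1-v_j^Tx)\,p_j.$$

For $x\in P$ the coefficients are nonnegative and sum to 1, so the map takes $P$ into itself. Its linear part is

$$G=-\sum\pi_jp_jv_j^T=-\sum\pi_j(p_j-\bar p)v_j^T.$$

Since $G(P-P)\subset P-P$, the powers of $G$ are bounded. We can thus order its eigenvalues so that $1\ge|\lambda_1|\ge\dots\ge|\lambda_n|$. Also $\operatorname{tr}G=W-1$. It follows that $W\le n+1$ and that $W-1\le k-1+n|\lambda_k|$, whence $|\lambda_k|\ge(W-k)/n$.

By (2) and the Cauchy–Schwarz inequality, $(y^TGz)^2\le(y^TCy)\|z\|^2/n$ for all $y,z$. Therefore $C\succeq nGG^T$. Weyl's inequality [10, Theorem 3.3.2] states that the product of the $k$ largest singular values of $G$ is at least $|\lambda_1\cdots\lambda_k|$. This proves (ii). □

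PROPOSITION 3.4. *Let $\omega:=\min\{W,m/n\}$. Then $\gamma(\mathcal S)^2\le\omega$. Moreover, if $k$ is an integer with $1\le k<\min\{W,n\}$ and $\theta:=k/n$, then*

$$\gamma(\mathcal S)^2\le\left(\frac{nW}{\theta^3(W-k)^2}\right)^{\theta}\left(\frac{\omega}{(1-\theta)^3}\right)^{1-\theta}.\tag{3}$$

*Proof.* Let $(c,X)$ be a maximizing pair in Proposition 2.1. Then $X$ is positive definite, $c\in\operatorname{int}P$, and $H:=H(c)$ satisfies $\operatorname{tr}(HX)\le m$. By Lemma 3.3(i), eigenvalue interlacing, and the arithmetic–geometric mean inequality, in any orthonormal basis

$$\text{each principal minor of }X\text{ of order }j\text{ is at most }(n^2W/j^2)^j.\tag{4}$$

The pair $(0,I)$ is universal, so (4) with $j=n$ gives $\gamma^2\le W$. Together with Theorem 3.2, this proves the first claim.

Now rotate so that the first $k$ coordinate vectors are eigenvectors for the $k$ largest eigenvalues of $C$. Partition all matrices into blocks of orders $k$ and $n-k$. Let $Y$ be either $I$ or $H^{-1}$. By Lemmas 2.2 and 3.1,

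$$Z:=(1-\theta)Y+\theta C$$

is the matrix of a universal pair. Let $S:=X_{22}-X_{21}X_{11}^{-1}X_{12}$. Then

$$\gamma^{2n}\le\frac{\det X}{\det Z}=\frac{\det X_{11}}{\det Z_{11}}\cdot\det\big((Z^{-1})_{22}S\big).$$

By (4), $\det X_{11}\le(W/\theta^2)^k$. By Lemma 3.3(ii), $\det Z_{11}\ge(\theta(W-k)^2/n)^k$. These estimates give the first factor of (3).

For the second factor, we use $Z^{-1}\preceq Y^{-1}/(1-\theta)$ and $\operatorname{diag}(0,S)\preceq X$. If $Y=I$, then (4) gives

$$\det S\le\det X_{22}\le\big(W/(1-\theta)^2\big)^{n-k}.$$

If $Y=H^{-1}$, then $\operatorname{tr}(H_{22}S)\le\operatorname{tr}(HX)\le m$, so

$$\det(H_{22}S)\le\big(m/(n-k)\big)^{n-k}.$$

The better of the two choices yields (3). □

**3.3. The worst case.** We next give systems for which these bounds are asymptotically exact.

*Example.* Let $n=p+2k$ with $p,k\ge1$, and put $\theta:=2k/n$. Let $v_0,\dots,v_k\in R^k$ now be the unit vectors to the vertices of a regular simplex. Thus $v_i^Tv_{i'}=-1/k$ for $i\ne i'$, $\sum v_i=0$, and $\sum v_iv_i^T=\frac{k+1}kI$. For $(x,y,y')\in R^p\times R^k\times R^k$, impose the $2(k+1)p$ slabs

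$$-(2k+1)\le x_j+v_i^Ty\le1,\qquad-(2k+1)\le-x_j+v_i^Ty'\le1.\tag{5}$$

Write $\mathbf 1$ for the vector of ones. The points $(-\mathbf 1,-2kv_i,0)$ and $(\mathbf 1,0,-2kv_i)$ are feasible, and together they attain all the bounds. So the system is tight. The pair

$$c=0,\qquad X=(2k+1)\operatorname{diag}\big((1-\theta)I_p,\ \theta I_{2k}\big)$$

is admissible, and hence $\rho^2\ge n(2k+1)(1-\theta)^{1-\theta}\theta^\theta$.

Averaging the upper inequalities of (5) over $i$ gives $-1\le x_j\le1$. It follows that $v_i^Ty\le2$ for all $i$, and so $-2k\le v_i^Ty\le2$. The same holds for $y'$. Give weight 1 to the $p$ slabs for $x$, and weight $1/(4(k+1))$ to the $2(k+1)$ slabs for $y$ and $y'$. These $n+2$ redundant slabs produce the ellipsoid

$$\|x\|^2+\frac{\|y\|^2+\|y'\|^2}{4k}\le n,$$

whose squared radius is $n(4k)^\theta$. The gain of (5) therefore satisfies

$$\gamma^2\ge(2k+1)(1-\theta)^{1-\theta}(2n)^{-\theta}.\tag{6}$$

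THEOREM 3.5. *Let $\mu:=\min\{m/n,\,n/\ln n\}$. As $n\to\infty$, uniformly in $m\ge n$,*

$$(1-o(1))\,(\mu-3)\,n^{-\mu/n}\le\Gamma(n,m)^2\le(1+o(1))\,\mu\,n^{-\mu/n}.$$

*In particular, $\Gamma(n,m)=\Theta(\sqrt\mu)$ and $\sup_m\Gamma(n,m)\sim\sqrt{n/(e\ln n)}$.*

*Proof.* Write $L:=\ln n$. The lower bound is trivial if $\mu<4$. Otherwise take $k:=\lfloor\mu/2\rfloor-1$ in the example. It has at most $\mu n\le m$ slabs, $2k+1\ge\mu-3$, and $\theta\le\mu/n\le1/L$. The lower bound follows from (6).

For the upper bound let $\varphi(z):=z\,n^{-z/n}$. This function increases up to $z=n/L$ and decreases afterwards. Since $\omega\le m/n$, we have $\varphi(\omega)\le\varphi(\mu)$. If $\omega\le2n/L^2$, Proposition 3.4 gives $\gamma^2\le\omega\le e^{2/L}\varphi(\omega)$, as required.

Suppose that $\omega>2n/L^2$, and choose

$$k:=\Big\lfloor\min\{\omega,\ n/\sqrt L\}-n/L^2\Big\rfloor.$$

For large $n$ we have $k\ge1$, $\theta=k/n\le1/\sqrt L$, and $W-k\ge n/L^2$. Since $W\le2n$, the first factor in (3) is at most $(2L^4/\theta^3)^\theta=1+o(1)$. Also $(1-\theta)^{-3}=1+o(1)$ and $\omega^{-\theta}\le L^{2\theta}n^{-\theta}$. Hence

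$$\gamma^2\le(1+o(1))\,\omega\,n^{-\theta}\le(1+o(1))\,\omega\,n^{-\min\{\omega/n,\,1/\sqrt L\}}.$$

If $\omega\le n/\sqrt L$, the right side is $(1+o(1))\varphi(\omega)$. Otherwise $\mu=n/L$, and the right side is $O(ne^{-\sqrt L})=o(\varphi(\mu))$.

The last statements follow because $\Gamma\ge1$ and $1/e\le n^{-\mu/n}\le1$, with $n^{-\mu/n}=1/e$ when $\mu=n/L$. □

## 4. The complexity of finding useful constraints

We now show that the gain of a given system cannot be estimated efficiently unless P = NP. We use two known results.

First, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses [9].

Second, we use Raz's parallel repetition theorem [15]. Given $\eta_1,\eta_2>0$ and a bound on the number of answers, there is a $K$ with the following property. If a two-prover game obeys that bound and has value at most $1-\eta_1$, then its $K$-fold parallel repetition has value at most $\eta_2$.

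**4.1. A problem on sums of vectors.** The blank question in the next proof comes from Feige and Kilian [6]. Measuring a game by a Euclidean norm, and handling small sets by expansion, follows Dinur and Steurer [5].

LEMMA 4.1. *Fix $\delta>0$. Given $k\ge2$ finite sets $Q_1,\dots,Q_k$ of rational vectors in $R^N$, with $0\in Q_j=-Q_j$, it is NP-hard to distinguish the following cases.*

(Y) *There are $b_j\in Q_j$ with $\|\sum_{j=1}^kb_j\|\ge1$.*

(N) *For all $J\subset\{1,\dots,k\}$ and all $b_j\in Q_j$, we have $\|\sum_{j\in J}b_j\|^2\le\delta|J|/k$.*

*Proof.* Fix a rational $\eta\in(0,1)$ with $8\eta\le\delta$. Given a formula with $M\ge2$ clauses, consider the following game. The first prover receives a uniformly random clause and answers with an assignment satisfying it. With probability $\eta$, the second prover receives a random variable of this clause and must give it the same value as the first prover. Otherwise the second prover receives a blank and must answer with a blank.

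The value of the game is 1 if the formula is satisfiable, and at most $1-\eta/30$ in the other case. Repeat the game a constant number $K$ of times so that the latter value falls to at most $\eta^2$.

In the repeated game the first question $j$ is uniform among $k:=M^K$ possibilities. Let $\zeta$ denote the second question. An answer $\alpha$ to $j$ determines the only acceptable answer $\alpha|_\zeta$ to $\zeta$. For each $\zeta$ of positive probability, choose a power of two $\kappa_\zeta$ with $1\le\kappa_\zeta^2\Pr(\zeta)<4$. Define the vector $b_{j\alpha}$, with coordinates indexed by the pairs $(\zeta,\beta)$ of second questions and answers, by

$$b_{j\alpha}(\zeta,\beta):=\begin{cases}\kappa_\zeta\Pr(j,\zeta)&\text{if }\beta=\alpha|_\zeta,\\0&\text{otherwise.}\end{cases}$$

Let $Q_j$ consist of $0$ and all the vectors $\pm b_{j\alpha}$. The entries of $b_{j\alpha}$ are nonnegative, so it suffices to check (N) for sums with plus signs.

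For any $J$ and answers $\alpha_j$, the number $\|\sum_{j\in J}b_{j\alpha_j}\|^2$ lies between $V$ and $4V$, where

$$V:=\sum_\zeta\Pr(\zeta)\sum_\beta\Pr\big(j\in J,\ \alpha_j|_\zeta=\beta\ \big|\ \zeta\big)^2.$$

A satisfying assignment gives $V=1$ when $J$ is the whole set. This is (Y).

In the other case, let $\theta:=|J|/k$. The inner sum is at most the largest of the probabilities appearing in it. So $V$ is at most the value of the game, and $V\le\eta^2$. This gives (N) when $\theta\ge\eta$.

For smaller $\theta$, let $\chi$ be the indicator vector of $J$. Then

$$V\le\sum_\zeta\Pr(\zeta)\Pr(j\in J\mid\zeta)^2=\frac1k\,\chi^TT^{\otimes K}\chi.$$

Here $T$ is the transition matrix that resamples a clause given the second question of the unrepeated game. It has the form $(1-\eta)\mathbf 1\mathbf 1^T/M+\eta T'$, with $T'$ symmetric and stochastic. Thus $T$, and hence $T^{\otimes K}$, has norm at most $\eta$ on the orthogonal complement of the constant vectors. Therefore $V\le\theta^2+\eta\theta\le2\eta\theta$, and again $4V\le\delta\theta$. □

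Case (N) has a fractional form. If $\lambda_{jb}\ge0$ and $\sum_{b\in Q_j}\lambda_{jb}\le w$ for every $j$, then

$$\Big\|\sum_{j,b}\lambda_{jb}\,b\Big\|^2\le\frac{\delta w}k\sum_{j,b}\lambda_{jb}.\tag{7}$$

To see this for $w>0$, select for each $j$ the vector $b$ with probability $\lambda_{jb}/w$, and no vector with the remaining probability. Then apply (N) and Jensen's inequality.

**4.2. The reduction.**

THEOREM 4.2. *Fix constants $1<\gamma_0<\gamma_1$. Given a rational tight system $\mathcal S$, it is NP-hard to distinguish $\gamma(\mathcal S)\le\gamma_0$ from $\gamma(\mathcal S)\ge\gamma_1$. It is also NP-hard to approximate $\rho^*(P)$ within any constant factor.*

*Proof.* Choose rationals $\varepsilon>0$ and $\sigma>1$ with $(1+\varepsilon)^2\le\gamma_0$ and $\sqrt\sigma\ge(1+\varepsilon)\gamma_1$. Put $B:=(1+\varepsilon)\sigma$ and $\delta:=\varepsilon^2/(2B^2)$, so that

$$\sqrt{2\delta}+1/B=1/\sigma.$$

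Take an instance of Lemma 4.1, padded with zero coordinates so that $N$ is a power of two. Index the coordinates by binary vectors. Let $U_1,\dots,U_{N^2}$ be the orthogonal maps $e_\xi\mapsto(-1)^{\xi'\cdot\xi}e_{\xi+\xi''}$, one for each pair $(\xi',\xi'')$, with addition modulo 2. Summing over $\xi'$ and then over $\xi''$ gives

$$\sum_gU_gvv^TU_g^T=N\|v\|^2I\qquad\text{for all }v.\tag{8}$$

*The system.* The variables are $x^1,\dots,x^r\in R^N$ and $y^1,\dots,y^{N^2}\in R^k$, with each $y^g$ confined to the hyperplane $\mathbf 1^Ty^g=1$. The dimension is $n=rN+n_0$, where $n_0:=N^2(k-1)$. Let $r$ be a constant multiple of $n_0$, so large that $\theta:=n_0/n$ satisfies

$$\theta\le\tfrac12,\qquad(1-\theta)^{1-\theta}\theta^\theta\ge(1+\varepsilon)^{-2}.$$

Define $P$ by

$$y^g_j-(U_gb)^Tx^i\ge0\quad(\text{all }g,i,j\text{ and }b\in Q_j),\qquad-B\mathbf 1\le x^i\le B\mathbf 1\quad(\text{all }i).\tag{9}$$

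This set is bounded because $0\in Q_j$. The point $c$ with $x=0$ and $y^g=\mathbf 1/k$ is interior. Let $\mathcal S$ consist of the tight slabs for the linear functions in (9). These are computed by linear programming.

The reduction eliminates one coordinate of each $y^g$ to obtain a rational system. For the analysis we use orthonormal coordinates on the hyperplanes, which multiplies all radii by the same known factor. Let $X_0:=\operatorname{diag}(\sigma^2I,0)$, with blocks corresponding to $x$ and $y$.

*In case* (N), *the pair $(c,X_0)$ is universal.* Let the slab $l\le a^Tz\le u$ contain $P$, where $z=(x,y)$. We may assume that $s:=u-a^Tc\le t:=a^Tc-l$. Write $u-a^Tz$ as a nonnegative combination of the slacks in (9), absorbing any constant in two opposite box slacks. Let $\lambda_{gijb}$ be the coefficients of the first family, and let $\nu$ be the sum of the coefficients of the box slacks. Put

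$$w_g:=\max_j\sum_{i,b}\lambda_{gijb},\qquad s_g:=\frac1k\sum_{i,j,b}\lambda_{gijb}.$$

Evaluation at $c$ gives $s=\sum s_g+B\nu$. Next evaluate at the point of $P$ where $x=0$ and each $y^g$ is the unit vector attaining $w_g$. This gives $\sum w_g\le u-l\le2t$.

Let $a_x$ be the $x$-part of $a$. Applying (7) in each block $x^i$ shows that the terms with a given $g$ contribute to $a_x$ a vector of squared norm at most $\delta w_gs_g$. Therefore

$$\|a_x\|\le\sum_g\sqrt{\delta w_gs_g}+\nu\le\sqrt{2\delta st}+s/B\le\sqrt{st}/\sigma.$$

This says that $a^TX_0a\le q(c)$, as claimed.

The reduction now tests whether $(c,X_0)$ is admissible for $\mathcal S$, which takes polynomial time. If it is not, we must be in case (Y). The reduction then outputs a fixed rational tight system of gain at least $\gamma_1$, obtained from (5) by a linear change of variables. Otherwise it outputs $\mathcal S$. So we may assume admissibility in both cases.

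*Comparison of radii.* For $\tau>0$, the ellipsoid

$$E_\tau:=\Big\{\|x\|^2/\tau^2+k\sum_g\|y^g-\mathbf 1/k\|^2\le n\Big\}$$

has radius $\Delta(\tau):=\sqrt n\,\tau^{1-\theta}k^{-\theta/2}$.

Let $x=0$ and let the $y^g$ be independent and uniform on $\{e_1,\dots,e_k\}$. This distribution on $P$ has mean $c$ and covariance $X_1:=\operatorname{diag}(0,I/k)$, so $(c,X_1)$ is universal. Applying Proposition 2.1 to $(c,(1-\theta)X_0+\theta X_1)$, we obtain

$$\rho(\mathcal S)\ge\frac{\Delta(\sigma)}{1+\varepsilon}\ \text{ in both cases},\qquad\rho^*(P)\ge\frac{\Delta(\sigma)}{1+\varepsilon}\ \text{ in case (N)}.\tag{10}$$

The slabs $0\le y_j^g\le1$ belong to $\mathcal S$. With weights $k$, their quadratics sum to

$$n_0-k\sum_g\|y^g-\mathbf 1/k\|^2.\tag{11}$$

Adding the box slabs with weights $1/B^2$ gives $E_B$. By Proposition 2.1, tightening bounds cannot increase $\rho$, so $\rho(\mathcal S)\le\Delta(B)$. In case (N), it follows from (10) that $\gamma(\mathcal S)\le(1+\varepsilon)^2\le\gamma_0$.

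In case (Y), let $v:=\sum b_j$. Summing (9) over $j$, first with $b_j$ and then with $-b_j$, gives the redundant slabs

$$-1\le(U_gv)^Tx^i\le1.$$

By (8), their quadratics with weights $1/N$ sum to $rN-\|v\|^2\|x\|^2$. Adding (11) gives $E_{1/\|v\|}$, so $\rho^*(P)\le\Delta(1)$. By (10),

$$\gamma(\mathcal S)\ge\sigma^{1-\theta}/(1+\varepsilon)\ge\gamma_1.$$

Finally, the two bounds on $\rho^*(P)$ hold for the polytope (9) whatever the outcome of the test. They are known in advance and differ by a factor of at least $\gamma_1$. Since $\gamma_1$ is arbitrary, this proves the second statement. □

## 5. Summary and conclusions

Among all descriptions of a polytope by slabs there is a best one for Model I, and its ellipsoid and center depend only on the polytope. We have determined how far a tight description can be from it. When $m=O(n)$, redundant constraints can reduce the radius only by a constant factor, and the analytic center already supplies weights of that quality. The worst factor is of order $\sqrt{m/n}$ until $m$ reaches $n^2/\ln n$. From there on it is asymptotic to $\sqrt{n/(e\ln n)}$. The reason is Lemma 3.3: a very large Model I ellipsoid forces the polytope itself to be long in many directions.

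Theorem 4.2 shows that, unless P = NP, no polynomial-time rule can choose slabs and weights whose ellipsoid always has radius within a constant factor of the best. This difficulty belongs to the form $E(d)$. By Farkas's lemma, the quadratic of any slab containing $P$ is a nonnegative combination of products of two of the given slacks. A model that weights all such products, such as the semidefinite program of [14], therefore gives an ellipsoid no larger than $E^*(P)$, although it need not be a weighted ellipsoid.

Two questions remain open.

(1) For a fixed ratio $m/n=\mu$, Theorem 3.5 places the limit points of $\Gamma(n,m)^2$ between $\mu-3$ and $\mu$. We do not know the exact value.

(2) Model I on a tight system approximates $\rho^*(P)$ within a factor $O(\sqrt{n/\ln n})$, while Theorem 4.2 excludes only constant factors. The best factor attainable in polynomial time is unknown.

## REFERENCES

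[1] K. Ball, *Ellipsoids of maximal volume in convex bodies*, Geom. Dedicata, 41 (1992), pp. 241–250.

[2] R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly, 107 (2000), pp. 353–357.

[3] B. P. Burrell and M. J. Todd, *The ellipsoid method generates dual variables*, Math. Oper. Res., 10 (1985), pp. 688–700.

[4] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, *The central path visits all the vertices of the Klee–Minty cube*, Optim. Methods Softw., 21 (2006), pp. 851–865.

[5] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 624–633.

[6] U. Feige and J. Kilian, *Two-prover protocols—low error at affordable rates*, SIAM J. Comput., 30 (2000), pp. 324–346.

[7] D. Goldfarb and M. J. Todd, *Modifications and implementation of the ellipsoid algorithm for linear programming*, Math. Programming, 23 (1982), pp. 1–19.

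[8] P. Gritzmann and V. Klee, *Computational complexity of inner and outer j-radii of polytopes in finite-dimensional normed spaces*, Math. Programming, 59 (1993), pp. 163–213.

[9] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[10] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, Cambridge, 1991.

[11] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays (Courant Anniversary Volume), Interscience, New York, 1948.

[12] J. Lamperski, R. M. Freund, and M. J. Todd, *An oblivious ellipsoid algorithm for solving a system of (in)feasible linear inequalities*, arXiv:1910.03114.

[13] A. Liao and M. J. Todd, *Solving LP problems via weighted centers*, SIAM J. Optim., 6 (1996), pp. 933–960.

[14] A. Mittal and G. A. Hanasusanto, *Finding minimum volume circumscribing ellipsoids using generalized copositive programming*, arXiv:1807.07507.

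[15] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[16] J. Renegar, *A polynomial-time algorithm based on Newton's method for linear programming*, Math. Programming, 40 (1988), pp. 59–93.

[17] G. Sonnevend, *An analytical center for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming*, in Lecture Notes in Control and Information Sciences 84, Springer-Verlag, Berlin, 1986, pp. 866–875.

[18] M. J. Todd, *Minimum-Volume Ellipsoids: Theory and Algorithms*, SIAM, Philadelphia, 2016.

[19] M. J. Todd, *The ellipsoid method redux*, arXiv:2301.07632, 2023.

[20] Z. Xiong and R. M. Freund, *Symmetry-dependence in rounding of a convex body*, arXiv:2608.30876, 2026.
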